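# When can generating set search with simple decrease step exactly to the boundary of a rational polytope?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generating set search (GSS) for linearly constrained problems is usually globalized in one of two ways. A rational lattice allows any decrease in the objective to be accepted. A sufficient decrease condition allows an infeasible step to be shortened so that it ends exactly on the boundary. We determine when these two advantages can be combined.

We consider full-dimensional rational polytopes in dimension at least two, rational initial data, and suitably bounded step lengths. The directions come from finitely many rational patterns, each conforming to the boundary on a relatively open part of the polytope. Every run has a Karush–Kuhn–Tucker limit point, for every smooth objective, if and only if the projections performed by the shortened steps preserve a common lattice. Otherwise there is a $C^\infty$ objective for which the search can succeed forever while staying away from stationarity. We also characterize the polytopes on which a convergent family of such patterns exists. Among simple polytopes they are exactly the Delzant polytopes, and $2n$ directions per iteration then suffice.

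## 1. Introduction

This paper concerns feasible GSS methods for the problem
$$
\text{minimize } f(x)\quad\text{subject to } x\in\Omega=\{x\in\mathbb R^n \mid Ax\le b\}. \tag{1.1}
$$
Throughout, $n\ge2$, the data $A$ and $b$ are rational, and $\Omega$ is bounded with nonempty interior. Each of the $m$ inequalities defines a different facet.

Kolda, Lewis, and Torczon [8] divide the analysis of GSS into two parts. First, a measure of stationarity is $O(\Delta_k)$ at unsuccessful iterations, where $\Delta_k$ is the step-length parameter. Second, a globalization strategy forces $\liminf\Delta_k=0$.

The strategy also determines what may be done with an infeasible step [8, §3.2.3]. Under sufficient decrease, as in [11], one may take the longest feasible step, which we call the *exact step*. Under simple decrease, as in [10, 13], the step is discarded or scaled down so as to stay on a lattice, and in general it stops short of the boundary.

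We ask about the remaining combination, simple decrease with exact steps. It can fail for a strongly convex quadratic on a triangle (§3.3), although all the data are rational. Whether failure is possible turns out to be an arithmetic question.

We call a finite family of conforming rational patterns, assigned to relatively open subsets that cover $\Omega$, an *atlas*. We call it *safe* if every run with rational initial data and suitably bounded step lengths has a Karush–Kuhn–Tucker (KKT) limit point, for every smooth objective. An exact step along $g$ onto the facet with normal $a_i$ has linear part $\mathrm{Id}-ga_i^T/a_i^Tg$. Our results are as follows.

* An atlas is safe if and only if these projections preserve a common lattice. Equivalently, finitely many explicit rational numbers are integers (Theorem 4.4).
* A fixed symmetric pattern $G$ is safe if and only if the matrix $AG$ can be scaled to have entries in $\{0,\pm1\}$ (Corollary 4.5).
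* The polytope has a safe atlas if and only if, for some lattice, every edge leaving a facet does so with lattice slope one. For simple polytopes this is Delzant's condition [5], which characterizes smoothness in toric geometry (Theorem 4.6).

For example, every trapezoid has a safe atlas, while a quadrilateral without parallel sides has none.

Sufficiency extends the lattice argument of Torczon [13]. The main work is necessity, since iterates that leave every lattice need not fail to converge. We must find a path of the search that never accumulates at one of its own trial points, even when the projections only expand distances. Such a path resembles an orbit of multiplication by $3/2$ modulo one.

Several earlier results are related. Audet [1] showed by examples that the hypotheses of pattern search theory, including the rationality of the mesh update, cannot simply be dropped. Ford and Fulkerson [6] showed that maximal augmentations terminate for rational capacities but can converge to a nonoptimal flow for irrational ones. Borgwardt and Viss [4] studied polyhedra whose maximal circuit walks from vertices remain integral, and proved that total unimodularity suffices. Adaptive direct search [3] obtains convergence under simple decrease without a mesh, by excluding poll points near earlier trial points. To our knowledge, no necessary and sufficient condition has been given for the unmodified method.

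Section 2 collects notation and §3 describes the algorithms. The convergence results are in §4. They rest on facts about projections and walks that do not involve $f$, proved in Appendix A. Appendix B shows that the objective in the necessity theorem cannot always be taken analytic.

## 2. Notation and geometric preliminaries

Let $a_i^T$ be row $i$ of $A$, let $C_i=\{y\mid a_i^Ty=b_i\}$, and let $F_i=\Omega\cap C_i$. Faces are nonempty and include $\Omega$ itself. We write $\operatorname{lin}\Phi$ for the linear subspace parallel to a face $\Phi$. Following [8], for $x\in\Omega$ and $\varepsilon\ge0$ put
$$
I(x,\varepsilon)=\{i\mid \operatorname{dist}(x,C_i)\le\varepsilon\},\qquad
T(x,\varepsilon)=\{w\mid a_i^Tw\le0 \text{ for } i\in I(x,\varepsilon)\},
$$
$$
\chi(x)=\max\{-\nabla f(x)^Tw \mid x+w\in\Omega,\ \|w\|\le1\}.
$$
The function $\chi$ is continuous and nonnegative, and its zeros are the KKT points. Let $v_K$ denote the projection of $v$ onto a cone $K$. We use three known facts.

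**Proposition 2.1** ([8, Propositions A.1, A.3, and A.6]).

1. *If a finite set $G$ of nonzero vectors generates $K$, there is $c(G)>0$ such that $\max_{g\in G}v^Tg/\|g\|\ge c(G)\|v_K\|$ whenever $v_K\ne0$.*
2. *There is $c_A>0$ such that $\chi(x)\le\|[-\nabla f(x)]_{T(x,\varepsilon)}\|+c_A\|\nabla f(x)\|\,\varepsilon$ for all $x\in\Omega$ and $\varepsilon\ge0$.*
3. *If $x\in\Omega$, $w\in T(x,\varepsilon)$, and $\|w\|\le\varepsilon$, then $x+w\in\Omega$.*

A *lattice* $L$ is the set of integer combinations of a basis of $\mathbb Q^n$. Given $L$ and a nonzero rational direction $g$, let $\hat g$ be the shortest positive multiple of $g$ in $L$. Let $\hat a_i$ be the positive multiple of $a_i$ with $\hat a_i^TL=\mathbb Z$.

If $a_i^Tg>0$, define
$$
E_{g,i}=\frac{g\,a_i^T}{a_i^Tg},\qquad P_{g,i}=\mathrm{Id}-E_{g,i}.
$$
Sliding $x$ along $g$ until it reaches $C_i$ is the rational affine map
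$$
x\mapsto P_{g,i}\,x+\frac{b_i}{a_i^Tg}\,g. \tag{2.1}
$$
The number $\hat a_i^T\hat g$ is a positive integer, and $E_{g,i}L=\mathbb Z\,\hat g/(\hat a_i^T\hat g)$. Hence
$$
P_{g,i}L\subseteq L\iff E_{g,i}L\subseteq L\iff \hat a_i^T\hat g=1. \tag{2.2}
$$

## 3. GSS algorithms with exact steps

### 3.1. The search directions

Different parts of $\Omega$ may use different directions.

**Condition 1.** The directions come from an *atlas*, which is a finite family of *charts* $(U,G)$. The sets $U$ are relatively open in $\Omega$ and cover it. Each $G$ is a finite subset of $\mathbb Q^n\setminus\{0\}$. Every chart has the following properties.

1. For each $x\in U$, a subset of $G$ generates the tangent cone $T(x,0)$.
2. Every face disjoint from $U$ is at a positive distance from $U$.

The first property is essentially the conformity condition of Audet and Dennis [2]. It asks less than Condition 1 of [8], which requires generators of $T(x,\varepsilon)$ for a whole interval of $\varepsilon$.

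If $U$ meets a face $\Phi$, then it meets the relative interior of $\Phi$. There the tangent cone has lineality space $\operatorname{lin}\Phi$. Consequently,
$$
U\cap\Phi\neq\emptyset\ \Longrightarrow\ G\cap\operatorname{lin}\Phi \text{ positively spans } \operatorname{lin}\Phi. \tag{3.1}
$$

A *fixed pattern* is an atlas with the single chart $(\Omega,G)$.

The *edge atlas* has a chart for each vertex $v$. Its set $G_v$ contains a rational vector along each edge at $v$, together with the negatives of these vectors. Its domain is
$$
U_v=\{x\in\Omega\mid \operatorname{dist}(x,C_i)>\varepsilon_* \text{ whenever } v\notin F_i\}.
$$
Here $\varepsilon_*>0$ is chosen so that $(n+1)\varepsilon_*<\operatorname{dist}(v,C_i)$ for all vertices $v$ and all $i$ with $v\notin F_i$.

To verify Condition 1, write $x\in\Omega$ as a convex combination of at most $n+1$ vertices. Then $x\in U_v$ for a vertex $v$ of largest weight. A face containing $v$ meets $U_v$ at $v$, and any other face is at distance at least $\varepsilon_*$ from $U_v$. Finally, if $x\in U_v$, the smallest face $\Phi$ containing $x$ contains $v$. So $T(x,0)=T(v,0)+\operatorname{lin}\Phi$ is generated by a subset of $G_v$.

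If $\Omega$ is simple, then $|G_v|=2n$. In that case $G_v$ contains generators of $T(x,\varepsilon)$ for all $x\in U_v$ and $\varepsilon\in[0,\varepsilon_*]$, as required in [8].

### 3.2. The steps

Let $\mathcal D(x)$ be the union of the sets $G$ over the charts with $x\in U$. The trial point along $g$ is
$$
y(x,g,\Delta)=x+\tilde\Delta g,\qquad \tilde\Delta=\max\{s\in[0,\Delta]\mid x+sg\in\Omega\}.
$$
This is rule (3.3) of [8]. The step is *full* if $\tilde\Delta=\Delta$ and *shortened* otherwise.

Let $\beta$ be the largest norm of a direction in the atlas. Let $r>0$ be the least distance between a domain $U$ and a face disjoint from it. We put $r=\infty$ if there is no such face, as happens for a fixed pattern.

**Condition 2.** The point $x_0\in\Omega$ and the number $\Delta_0\in(0,\Delta_{\max}]$ are rational, where $\Delta_{\max}$ is a constant with $\beta\Delta_{\max}<r$.

**Algorithm 3.1.** Fix an integer $\Lambda\ge2$. For $k=0,1,2,\dots$:

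* **Step 1.** Choose a chart $(U,G)$ with $x_k\in U$, and a set $\mathcal D_k$ with $G\subseteq\mathcal D_k\subseteq\mathcal D(x_k)$.
* **Step 2** (successful iteration). If $f(y(x_k,g,\Delta_k))<f(x_k)$ for some $g\in\mathcal D_k$, let $x_{k+1}$ be such a trial point. Choose $\Delta_{k+1}\in\{\Delta_k,\Lambda\Delta_k\}$ with $\Delta_{k+1}\le\Delta_{\max}$.
* **Step 3** (unsuccessful iteration). Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\Delta_k/\Lambda$.

Call $(g,i)$ a *blocking pair* if $a_i^Tg>0$ and some chart has $g\in G$ and $U\cap F_i\ne\emptyset$. A shortened step ends on a facet within distance $\beta\Delta_{\max}<r$ of its starting point. It is therefore given by (2.1) for a blocking pair. We call the matrices $P_{g,i}$ of the blocking pairs the *projections of the atlas*.

The *cyclic product* of distinct blocking pairs $(g_1,i_1),\dots,(g_s,i_s)$ is
$$
\operatorname{tr}\bigl(E_{g_1,i_1}\cdots E_{g_s,i_s}\bigr)=\prod_{j=1}^s\frac{a_{i_j}^Tg_{j+1}}{a_{i_j}^Tg_j},\qquad g_{s+1}=g_1. \tag{3.2}
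$$
There are finitely many cyclic products. Positive scaling of the rows and directions does not change them.

### 3.3. An example

Take
$$
\Omega=\{(\xi,\eta)\mid 2|\eta|\le\xi\le5\},\qquad f(\xi,\eta)=4\xi^2-10\xi+\eta^2.
$$
The only KKT point is $(5/4,0)$. Use the fixed pattern consisting of the edge directions $\pm(2,1)$, $\pm(2,-1)$, $\pm(0,2)$ and the outward normals $(-1,\pm2)$. Keep $\Delta_k=1$.

Start at $(2+2\delta,-1-\delta)$, with rational $0<\delta\le1/12$. A full step along $(0,2)$, followed by a shortened step along $(-1,2)$, gives the following points.

| Point | Value of $f$ |
|---|---|
| $(2+2\delta,\,-1-\delta)$ | $-3+14\delta+17\delta^2$ |
| $(2+2\delta,\ 1-\delta)$ | $-3+10\delta+17\delta^2$ |
| $(2+2\delta',\ 1+\delta')$, where $\delta'=3\delta/5$ | $-3+14\delta'+17\delta'^2$ |

Both steps decrease $f$. The last point is the mirror image of the first, with $\delta$ replaced by $\delta'$. Repeating the construction gives a run in which every iteration succeeds. Its limit points are $(2,\pm1)$, and neither is a KKT point.

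## 4. Convergence results

Conditions 1 and 2 are in force throughout. Objectives are continuously differentiable, with $\nabla f$ Lipschitz continuous on $\Omega$. We denote the Lipschitz constant by $M$ and put $\gamma=\max_\Omega\|\nabla f\|$.

An atlas is *safe* if, for every such objective, every run of Algorithm 3.1 satisfies $\liminf_k\chi(x_k)=0$.

We first check that the stationarity bound of [8] holds under our weaker requirement on the directions. The only addition to the argument of [8] is the choice of $\varepsilon$.

**Theorem 4.1.** *There is a constant $c$, depending only on $\Omega$, the atlas, $M$, and $\gamma$, such that $\chi(x_k)\le c\Delta_k$ at every unsuccessful iteration.*

*Proof.* For an index set $I$, let $\Phi_I=\Omega\cap\bigcap_{i\in I}C_i$. By compactness and Hoffman's bound [7], there are $\varepsilon_0\in(0,r)$ and $H\ge1$ with the following property. If $x\in\Omega$, $\varepsilon\le\varepsilon_0$, and $I=I(x,\varepsilon)$, then $\Phi_I$ is nonempty and $\operatorname{dist}(x,\Phi_I)\le H\varepsilon$.

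Since $\chi\le\gamma$, it suffices to treat the case $H^{m+1}\beta\Delta_k\le\varepsilon_0$. Two consecutive sets among the nested sets $I(x_k,H^j\beta\Delta_k)$, $0\le j\le m+1$, coincide. So there is $\varepsilon\in[\beta\Delta_k,H^m\beta\Delta_k]$ with
$$
I:=I(x_k,\varepsilon)=I(x_k,H\varepsilon).
$$

The face $\Phi_I$ is within distance $H\varepsilon<r$ of $x_k$, so it meets the domain $U$ chosen in Step 1. Any constraint active on all of $\Phi_I$ belongs to $I(x_k,H\varepsilon)=I$. Thus $T(x_k,\varepsilon)$ is the tangent cone at relative interior points of $\Phi_I$, and some $G'\subseteq G$ generates it.

By Proposition 2.1(3), the steps along $G'$ are full. They all failed, so
$$
-\nabla f(x_k)^Tg\le \tfrac12M\Delta_k\|g\|^2\qquad(g\in G').
$$
Parts 1 and 2 of Proposition 2.1 now give
$$
\chi(x_k)\le\Bigl(\frac{M\beta}{2c(G')}+c_A\gamma H^m\beta\Bigr)\Delta_k .
$$
Only finitely many sets $G'$ can occur. ∎

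**Theorem 4.2.** *If all projections of the atlas map some lattice $L$ into itself, then the atlas is safe.*

*Proof.* Suppose that $\inf_k\Delta_k>0$. Then $\Delta_k$ has a least value $\Delta'$, and every $\Delta_k$ is an integer multiple of $\Delta'$. Choose a positive integer $N$ such that $N^{-1}L$ contains $x_0$, all vectors $\Delta'g$, and the constant term in (2.1) for every blocking pair.

Both full and shortened steps preserve $N^{-1}L$. This lattice has finitely many points in $\Omega$, so only finitely many iterations succeed. Then $\Delta_k\to0$, a contradiction.

Hence $\inf_k\Delta_k=0$. Each new minimum of the step length follows an unsuccessful iteration with $\Delta_k=\Lambda\Delta_{k+1}$. Apply Theorem 4.1 at these iterations. ∎

The next theorem is the central result. Write
$$
Y(x)=\{y(x,g,\Delta)\mid g\in\mathcal D(x)\}
$$
for the set of all available trial points. A *$\Delta$-walk* is a sequence $w_0,w_1,\dots$ with $w_{j+1}\in Y(w_j)$.

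**Theorem 4.3.** *Suppose that some cyclic product is not an integer. Let $z$ be any rational interior point of $\Omega$. For arbitrarily small rational $\Delta>0$, there are $f\in C^\infty(\mathbb R^n)$ and a sequence $x_0=z,x_1,x_2,\dots$ such that*

1. *$x_{k+1}$ is the only point $y\in Y(x_k)$ with $f(y)<f(x_k)$;*
2. *$\liminf_k\chi(x_k)>0$.*

The sequence is a run of Algorithm 3.1 with $\Delta_k\equiv\Delta$. If $\mathcal D_k=\mathcal D(x_k)$ and steps are not expanded, it is the only run from $(z,\Delta)$. Thus neither complete polling nor a different polling order avoids the failure.

*Proof.* We construct a walk, remove its shortcuts, and then fit an objective to it.

*Step 1: the walk.* By Proposition A.2, some product $W$ of projections of the atlas satisfies $Wd=\lambda d$, with $d\in\mathbb Q^n\setminus\{0\}$ and $\lambda\in\mathbb Q\setminus\mathbb Z$. Choose a chart $(U,G)$ with $z\in U$. The set $G$ is rational and positively spans $\mathbb R^n$. After scaling $d$, we may therefore assume that both $d$ and $-d$ are sums of elements of $G$, with repetitions allowed.

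Take $V$ and $N_0$ from Proposition A.3. Put $\Delta=1/N$, where $N$ is a large multiple of $N_0$, and let $z(t)=z+t\Delta d$. For $|t|\le2|\lambda|+2$, the point $z(t)$ lies in $V$. It is therefore joined to $z(\lambda t)$ by a $\Delta$-walk. It is also joined to $z(t\pm1)$ by full steps inside $U$. The lengths of these walks are bounded independently of $t$.

Proposition A.4 gives rational numbers $t_j\in[0,2)$, with $t_0=0$ and $t_{j+1}-\lambda t_j\in\mathbb Z$, that have no rational limit point. Join $z(t_j)$ to $z(\lambda t_j)$, and then to $z(t_{j+1})$. These stages have bounded length, and together they form an infinite $\Delta$-walk $w_0,w_1,\dots$ of rational points.

No point occurs infinitely often in this walk. Indeed, only finitely many points can be reached from a given point in a bounded number of steps. A point occurring infinitely often would thus force some rational value to occur infinitely often among the $t_j$.

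*Step 2: removing shortcuts.* Let $j_0$ be the last index with $w_j=z$. Given $j_k$, let $j_{k+1}$ be the last index with $w_j\in Y(w_{j_k})$. This index exists and exceeds $j_k$. Put $x_k=w_{j_k}$. The points $x_k$ are distinct, and
$$
x_{k+1}\in Y(x_k),\qquad x_l\notin Y(x_k)\ \text{ for } l\ge k+2. \tag{4.1}
$$

*Step 3: accumulation points.* Define
$$
S_k=\{x_k\}\cup\bigl(Y(x_k)\setminus\{x_{k+1}\}\bigr),\qquad S=\bigcup_kS_k.
$$
Let $S'$ be the compact set of accumulation points of $S$.

Each trial point comes from a full step or from a map (2.1), and the stages have bounded length. So every point of $S$ has the form $\varphi(t_j)$, where $\varphi$ belongs to a fixed finite family of rational affine maps $\mathbb R\to\mathbb R^n$.

A point of $S'$ is a limit of distinct points $\varphi(t_j)$ for a single nonconstant $\varphi$. It therefore equals $\varphi(t_*)$ for a limit point $t_*$ of $(t_j)$. Since $t_*$ is irrational,
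$$
S\subset\mathbb Q^n,\qquad S'\cap\mathbb Q^n=\emptyset. \tag{4.2}
$$
Moreover, $S\cup S'$ lies in finitely many distinct rational lines $\ell_1,\dots,\ell_p$. Two such lines can meet only at a rational point. Hence each compact set $S'\cap\ell_l$ misses all the other lines.

*Step 4: the objective.* For each $l$, choose an affine function $h_l$ that vanishes on $\ell_l$ and is negative somewhere in $\Omega$. This is possible because $n\ge2$. Choose a smooth function $\psi_l$ that equals one near $S'\cap\ell_l$ and has compact support disjoint from the other lines.

The function $f_0=\sum_l\psi_lh_l$ vanishes on every $\ell_l$, and it agrees with $h_l$ near $S'\cap\ell_l$. At each point of $S'$ it therefore has a feasible direction of negative derivative.

For $y\in S$, let $\nu(y)$ be the least $k$ with $y\in S_k$. By (4.1), $\nu(x_k)=k$. By (4.2), each point of $S$ is isolated in $S\cup S'$. So there is a smooth, compactly supported $\omega_k$ that equals one on the finite set $\nu^{-1}(k)$ and vanishes near the rest of $S\cup S'$. Choose strictly decreasing numbers $c_k>0$ with $c_k\|\omega_k\|_{C^k}\le2^{-k}$, and set
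$$
f=f_0+\sum_{k\ge0}c_k\omega_k .
$$
The series converges uniformly with all its derivatives, so $f\in C^\infty$.

On $S$ we have $f(y)=c_{\nu(y)}$. Thus
$$
f(x_{k+1})=c_{k+1}<c_k=f(x_k)\le f(y)\qquad(y\in S_k),
$$
which proves the first assertion. On $S'$ we have $\nabla f=\nabla f_0$, so $\chi>0$ there. Every limit point of $(x_k)$ lies in the compact set $S'$, and the second assertion follows by continuity. ∎

Together with Proposition A.1, Theorems 4.2 and 4.3 give the criterion.

**Theorem 4.4.** *For any atlas, the following are equivalent.*

1. *The atlas is safe.*
2. *Its projections map a common lattice into itself.*
3. *All cyclic products (3.2) are integers.*

**Corollary 4.5.** *A fixed pattern with $G=-G$ is safe if and only if the matrix $(a_i^Tg)_{i,\,g\in G}$ can be brought to entries in $\{0,\pm1\}$ by positive scaling of its rows and columns.*

*Proof.* Every pair with $a_i^Tg>0$ is blocking. If the pattern is safe, then (2.2) and symmetry give $\hat a_i^T\hat g\in\{0,\pm1\}$. Conversely, such a scaling makes every product (3.2) an integer. ∎

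For example, the eight compass directions are safe on the unit square. They are not safe on the triangle $\xi,\eta\ge0$, $\xi+\eta\le1$, where the cyclic product $1/2$ occurs.

More generally, suppose that each facet forms a blocking pair with its own outward normal. Such directions are a natural addition when sufficient decrease is used [9]. Two of these pairs have cyclic product $\cos^2\theta$, where $\theta$ is the angle between the normals. The atlas can then be safe only if $\Omega$ is a rectangular box.

We now decide which polytopes admit any safe atlas. A simple polytope is *Delzant* if there is a lattice $L$ such that, at every vertex, the vectors $\hat g$ along its $n$ edges form a basis of $L$. The lattice need not be $\mathbb Z^n$.

**Theorem 4.6.** *The following are equivalent.*

1. *The polytope $\Omega$ has a safe atlas.*
2. *The edge atlas is safe.*
3. *There is a lattice for which $|\hat a_i^T\hat g|=1$ whenever $g$ is the direction of an edge with exactly one endpoint in $F_i$.*

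*If $\Omega$ is simple, these statements hold if and only if $\Omega$ is Delzant.*

*Proof.* Clearly (2) implies (1).

Assume (1), and take a lattice from Theorem 4.4. Let an edge meet $F_i$ only at its endpoint $v$. By (3.1), a chart whose domain contains $v$ has directions along this edge in both orientations. One of them forms a blocking pair with $i$. Now (2.2) gives (3).

Assume (3). A blocking pair $(g,i)$ of the edge atlas comes from a vertex $v\in F_i$ and an edge at $v$ not contained in $F_i$. So (2.2) and Theorem 4.2 give (2).

If $\Omega$ is simple, (3) says that at each vertex the outgoing edge vectors $\hat g$ and the inward normals $-\hat a_i$ are dual bases of $\mathbb R^n$. Every point of $L$ then has integer coordinates in the edge basis, so that basis generates $L$. Conversely, if the edge vectors form a basis of $L$, then the dual basis consists of the vectors $-\hat a_i$. ∎

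Simplices and their products are Delzant. Statement (3) also holds whenever $A$ is totally unimodular, even if $\Omega$ is not simple. To see this, adjoin $a_i^T$ to $n-1$ independent rows active on the edge. The resulting matrix has an integer inverse, one column of which is an edge vector with $a_i^Tg=1$.

A quadrilateral is Delzant exactly when it has two parallel sides. In suitable lattice coordinates, the successive edge vectors $\hat g$ of a Delzant quadrilateral are $(1,0)$, $(0,1)$, $(-1,p)$, $(q,-1)$, with $1-pq=1$. Hence $p=0$ or $q=0$. Conversely, a rational linear map brings the edge directions of any rational trapezoid to this form, with $p=0$ and $q\in\{0,\pm1\}$.

## 5. Conclusions

For an atlas on a rational polytope, the lattice argument is necessary as well as sufficient. If the exact steps preserve no lattice, the guarantee of a KKT limit point is false. The bound $\chi(x_k)=O(\Delta_k)$ of [8] remains valid at unsuccessful iterations, but there may be no such iterations.

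On Delzant polytopes and under totally unimodular constraints, polling along edges permits both simple decrease and exact steps. Adding directions can destroy this property, as the example in §3.3 shows.

There is an elementary safeguard for an unsafe atlas. Require a decrease of at least $\rho(\Delta_k)$ for shortened steps only, where $\rho$ is positive and nondecreasing on $(0,\infty)$. If $\inf_k\Delta_k>0$, only finitely many shortened steps are accepted, and the lattice argument applies after the last one. Theorem 4.1 is unaffected, because its proof uses only full steps.

Three limits of the results should be noted.

* They concern exact arithmetic and rational data. The example in [6] shows that total unimodularity does not suffice when $b$ is irrational.
* Safety refers to all runs. Theorem 4.3 covers fixed patterns and methods that poll every available chart. It does not decide whether a particular rule for choosing among overlapping charts could avoid failure.
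* The criterion is sharp for $C^\infty$ objectives, but not for analytic ones (Appendix B). We do not know the criterion for the analytic class.

## Appendix A. Results on projections, walks, and orbits

The first result adapts the familiar cyclic product test for reflection groups; compare Vinberg [14].

**Proposition A.1.** *The projections of an atlas map a common lattice into itself if and only if all cyclic products are integers.*

*Proof.* By (2.2), we may work with the matrices $E_{g,i}$. A linear map that takes a lattice into itself has integer trace, which proves necessity.

For sufficiency, let $L$ be the group generated by the vectors $Xu$. Here $u\in\mathbb Z^n$, and $X$ is a possibly empty product of the matrices $E_{g,i}$ of blocking pairs. Each of these matrices maps $L$ into itself.

If a product repeats a pair, it contains a block $E_1E_2\cdots E_sE_1$ whose first $s$ pairs are distinct. Since $E_1$ has rank one,
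$$
E_1E_2\cdots E_sE_1=\operatorname{tr}(E_1\cdots E_s)\,E_1 .
$$
The product is therefore an integer multiple of a shorter one. So the finitely many products without repetition suffice to generate $L$. A finitely generated group between $\mathbb Z^n$ and $\mathbb Q^n$ is a lattice. ∎

Next we reduce the failure of integrality to one dimension.

**Proposition A.2.** *If some cyclic product is not an integer, then some product $W$ of projections of the atlas has a rational eigenvector with eigenvalue in $\mathbb Q\setminus\mathbb Z$.*

*Proof.* Let $X=E_1\cdots E_s$ have trace $\mu\notin\mathbb Z$, and let $F_i$ be the facet of the last pair. Then $X=ua_i^T$ for some vector $u$, and $\mu=a_i^Tu$.

Choose a vertex $\Phi_0$ of $F_i$ and an edge $\Phi_1$ at this vertex that is not contained in $F_i$. Extend them to a chain of faces
$$
\Phi_0\subset\Phi_1\subset\dots\subset\Phi_n=\Omega,\qquad \dim\Phi_j=j.
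$$
For $1\le j\le n$, choose a facet $F_{i_j}$ containing $\Phi_{j-1}$ but not $\Phi_j$, with $i_1=i$.

Take a chart whose domain contains $\Phi_0$. By (3.1), it has a direction $d_j\in\operatorname{lin}\Phi_j$ with $a_{i_j}^Td_j>0$. The pair $(d_j,i_j)$ is blocking. Its projection $P_j$ maps $\operatorname{lin}\Phi_j$ onto $\operatorname{lin}\Phi_{j-1}$ and fixes the latter pointwise. Therefore $Q=P_2P_3\cdots P_n$ is a projection of $\mathbb R^n$ onto the line spanned by $d=d_1$.

Now
$$
Q\,E_{d,i}X\,d=Q\,\frac{d\,(a_i^Tu)(a_i^Td)}{a_i^Td}=\mu d .
$$
Write each factor of $E_{d,i}E_1\cdots E_s$ as the identity minus a projection, and expand. This expresses $QE_{d,i}X$ as a signed sum of products $QW'$ of projections. Each term satisfies $QW'd=\lambda_{W'}d$ with $\lambda_{W'}$ rational. A signed sum of these numbers equals $\mu$, so at least one is not an integer. ∎

Every product of projections can be carried out by the search.

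**Proposition A.3.** *Let $W$ be a product of projections of the atlas, and let $z$ be a rational interior point of $\Omega$. There are a neighborhood $V$ of $z$ and a positive integer $N_0$ with the following property. If $\Delta=1/N$ for a positive multiple $N$ of $N_0$, then every $x\in V$ is joined to $z+W(x-z)$ by a $\Delta$-walk. For fixed $\Delta$, the length of this walk is bounded independently of $x$.*

*Proof.* Consider a chart $(U,G)$, a direction $g\in G$, a rational point $u$, and a rational $s>0$. Suppose that the segment from $u$ to $u'=u+sg$ lies in $U$. We use two kinds of *moves* from $u$ to $u'$.

* If $u'$ is interior to $\Omega$, the *translation* is the map $x\mapsto x+sg$.
* If $u'$ is in the relative interior of $F_i$ and $a_i^Tg>0$, the *landing* is the map (2.1).

For $x\in\Omega$ near $u$, the image of $x$ lies in $\Omega$, and the segment from $x$ to its image lies in $U$. A translation is then a $\Delta$-walk of full steps, provided $s/\Delta$ is an integer. A landing is a $\Delta$-walk of full steps followed by at most one shortened step.

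By continuity, any finite chain of moves acts in this way on a neighborhood of its initial point. That neighborhood does not depend on $\Delta$. It thus suffices to find a chain from $z$ to $z$ whose landings are the factors of $W$, taken from right to left. We then let $N_0$ be a common denominator of the numbers $s$.

Any two rational interior points can be joined by translations. Indeed, a chart at an interior point positively spans $\mathbb R^n$. So every rational vector $v$ is a nonnegative rational combination of its directions, with coefficient sum $O(\|v\|)$. This joins any two rational points sufficiently near that interior point. Compactness of a segment gives the general case.

Now let $(g,i)$ be a blocking pair, with chart $(U,G)$. The set $U$ contains a rational point $u'$ in the relative interior of $F_i$. For small rational $s$, there is a landing from the interior point $u'-sg$ to $u'$. Since a subset of $G$ generates the half-space $T(u',0)$, some $g'\in G$ has $a_i^Tg'<0$. A short translation along $g'$ returns to the interior.

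Make one such excursion for each factor of $W$, and connect the excursions to each other and to $z$ by translations. ∎

The last result supplies the orbit. Its proof adapts the weight argument that Miller [12] used to construct sequences avoiding forbidden words.

**Proposition A.4.** *Let $\lambda\in\mathbb Q\setminus\mathbb Z$. There is a sequence of rational numbers $t_k\in[0,2)$, with $t_0=0$ and $t_{k+1}-\lambda t_k\in\mathbb Z$, that has no rational limit point.*

*Proof.* Write $\lambda=p/q$ in lowest terms, with $q\ge2$. Assign numbers to finite binary strings by
$$
t_\emptyset=0,\qquad t_{\sigma0}=\lambda t_\sigma-\lfloor\lambda t_\sigma\rfloor,\qquad t_{\sigma1}=t_{\sigma0}+1 .
$$
Consider two distinct extensions of a string $\sigma$ by $h$ digits. Just after they first differ, their values differ by $\pm1$. Each further digit multiplies the difference by $p/q$ and adds an integer. After $l$ further digits, the difference is therefore $c/q^l$, with $c$ an integer coprime to $q$. In particular, it is nonzero. It follows that an open interval of length $q^{-h}$ contains the value of at most one extension of $\sigma$ by $h$ digits.

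Enumerate the rationals as $\zeta_1,\zeta_2,\dots$. Put $h_j=j+6$, so that $\sum_j(2/3)^{h_j}<1/4$. Let $J_j$ be the open interval of length $q^{-h_j}$ centered at $\zeta_j$. Call a string $\tau$ *$j$-bad* if $|\tau|\ge h_j$ and $t_\tau\in J_j$. Define
$$
w(\sigma)=\sum_j\sum_\tau(2/3)^{|\tau|-|\sigma|}.
$$
The inner sum is over the $j$-bad extensions of $\sigma$ by at most $h_j$ digits, including $\sigma$ itself.

For the empty string, each $j$ contributes at most one term, of size $(2/3)^{h_j}$. So $w(\emptyset)<1/4$. In general,
$$
w(\sigma0)+w(\sigma1)\le\tfrac32\,w(\sigma)+2\sum_j(2/3)^{h_j}.
$$
The first term accounts for the pairs $(j,\tau)$ already counted in $w(\sigma)$. Any other pair has $\tau$ extending $\sigma0$ or $\sigma1$ by exactly $h_j$ digits. There is at most one such $\tau$ for each child and each $j$.

If $w(\sigma)<1$, the right side is less than $2$, so one child also has weight less than $1$. We obtain an infinite branch on which $w<1$. No string on this branch is $j$-bad, since it would contribute $1$ to its own weight. The values $t_k$ along the branch therefore avoid $J_j$ for all $k\ge h_j$. ∎

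## Appendix B. A result for analytic objectives

In §3.3 the iterates contract toward a finite cycle, and a quadratic objective suffices. The following example shows that a more elaborate construction is needed in general.

Let $\Omega$ be a rational decagon with successive edge vectors $g_1,\dots,g_{10}$, where $g_{j+5}=-g_j$ and
$$
g_1=(1,0),\quad g_2=(0,1),\quad g_3=(-1,2),\quad g_4=(-\tfrac32,2),\quad g_5=(-\tfrac54,1).
$$
Write $[j,l]=\det(g_j,g_l)$, with indices modulo $10$. Direct computation gives
$$
[j,j+1]=1,\qquad |[j,l]|\in\{0,\,1,\,\tfrac54,\,\tfrac32,\,2\},\qquad [2,4]=\tfrac32. \tag{B.1}
$$

**Theorem B.1.** *This decagon has no safe atlas. Nevertheless, if $f$ is real analytic on $\mathbb R^2$, every run of Algorithm 3.1 with the edge atlas satisfies $\liminf_k\chi(x_k)=0$.*

*Proof.* Suppose that $\Omega$ were Delzant, with $\hat g_j=c_jg_j$. Then $c_jc_{j+1}$ would be independent of $j$, so $c_{j+2}=c_j$. Also $c_{j+5}=c_j$, so all the $c_j$ would be equal. Every $[j,l]$ would then be an integer, contrary to (B.1). The first assertion follows from Theorem 4.6.

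For the second, it suffices as in Theorem 4.2 to exclude $\inf_k\Delta_k>0$. Suppose this holds. Then $\Delta_k$ takes finitely many values and infinitely many iterations succeed. We number only the successful iterations.

The full steps belong to a fixed lattice, so some step must be shortened. From then on, $x_k$ lies on a line $\ell_k$, namely the last line $C_i$ landed on, translated by the subsequent full steps. Since the normals are rational, only finitely many such lines meet $\Omega$. After discarding finitely many iterations, each line that occurs does so infinitely often.

Let $f_*=\lim_kf(x_k)$. On each of these lines $f$ is analytic and nonconstant, so it equals $f_*$ at only finitely many points of $\Omega$. Every limit point of the iterates on the line is among them. Let $z_k$ be such a point on $\ell_k$ nearest to $x_k$, and write
$$
x_k-z_k=\delta_kg_{j_k},
$$
where $j_k\in\{1,\dots,5\}$ and $g_{j_k}$ is parallel to $\ell_k$. Then $\delta_k\to0$, and $\delta_k\ne0$ because $f(x_k)>f_*$.

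The step from $x_k$ to $x_{k+1}$ is given by an affine map $\varphi_k$ from a finite family. The vectors $\varphi_k(z_k)-z_{k+1}$ tend to zero and take finitely many values. So they vanish for large $k$.

For such $k$, a full step gives $\delta_{k+1}=\delta_k$. A shortened step is parallel to some $g_p$ and lands on a side parallel to $g_{p\pm1}$. Its linear part preserves $\det(g_p,\cdot)$, so (B.1) gives
$$
|\delta_{k+1}|=|[p,j_k]|\,|\delta_k|.
$$
The factor is nonzero because $\delta_{k+1}\neq0$, and so it is at least one. Thus $|\delta_k|$ is eventually positive and nondecreasing, which contradicts $\delta_k\to0$. ∎
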